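# Exact Doubly-Robust Tests for Counterfactual Policy Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust kernel tests compare the outcome distributions of two policies from logged data, with asymptotic calibration. We ask whether such a test can be exact, as a permutation test is in an A/B experiment. We construct a randomized p-value that is exactly uniform under the null, at every sample size, whenever either the importance weights or the conditional mean embedding follow a finite-dimensional linear model with unknown coefficients. It is asymptotically equal to the p-value of the full-sample doubly robust MMD test, so exactness costs no local power. We also prove a converse. With finitely many actions, an analytic model for the logging policy admits a nontrivial exact test if and only if its weights span a finite-dimensional space of bounded functions. In particular, logistic regression on a continuous covariate admits none. With $K$ unrestricted strata, exact tests pass from no power to full power at sample size $K\log K$.

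## 1 Introduction

If units are assigned to two policies by a fair coin, equality of the outcome distributions can be tested by permuting labels. With randomized tie-breaking, the p-value is exactly uniform. Logged data have no such symmetry: actions depend on contexts, the logging policy may be unknown, and the null only constrains marginal outcome laws.

Zenati, Bozkurt and Gretton [1] address this problem through the counterfactual policy mean embedding (CPME), building on [2, 3]. Their doubly robust kernel policy test, DR-KPT, uses a cross U-statistic [4], which obtains an asymptotically normal null distribution by splitting the sample in half, at some cost in power. Related tests use the bootstrap [5], interpretable features [6], conditional embeddings [7] or learned kernels [8]. To our knowledge, their level guarantees are all asymptotic.

Existing finite-sample results concern other settings. Conditional permutation tests [9, 10] are exact for the stronger null that actions have no effect given the context. With a known logging policy, rejection sampling reproduces an experiment by discarding records [11], and betting gives conservative inference [12]. For a bounded mean, conservative intervals can be asymptotically efficient [13]. The general existence of exact and unbiased tests is studied in [14, 15, 16]. We know of no test of $\nu(\pi)=\nu(\pi')$ that has exact size with estimated nuisances, nor of a result describing when one exists.

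Our contributions are as follows. i) We construct a p-value that is exactly uniform if either of two linear working models is correct. ii) We show that it is asymptotically equivalent to the full-sample doubly robust p-value, and that the statistic itself can be made exactly Gaussian by a vanishing perturbation. iii) For finite action spaces, we characterize the analytic logging models that admit an exact test. iv) We find the sample size at which exact testing becomes possible with many strata.

Section 2 states the problem. Sections 3 and 4 develop the two components of the test, and Section 5 combines them. Section 6 gives the converse results, and Section 7 concludes. Proofs are in the Appendix.

## 2 Exact comparison of two policies

### 2.1 Setting

We observe i.i.d. records $O_i=(X_i,A_i,Y_i)$, $i\le n$, with $A\sim\pi_0(\cdot\mid X)$, and write $Z=(A,X)$. Two known policies $\pi,\pi'$ induce outcome laws $\nu(\pi),\nu(\pi')$. Their CPMEs $\chi(\pi),\chi(\pi')$ are the mean embeddings of these laws in an RKHS $\mathcal H$ with feature map $\phi$.

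**Assumption 1** (Identification and kernel). i) The spaces $\mathcal X,\mathcal A,\mathcal Y$ are Polish, and consistency and conditional exchangeability hold. ii) $\pi(\cdot\mid x)$ and $\pi'(\cdot\mid x)$ are absolutely continuous with respect to $\pi_0(\cdot\mid x)$. iii) The kernel is continuous and characteristic, and $\|\phi(y)\|\le1$.

This assumption is in force throughout. Put $\tau=\pi-\pi'$ and
$$
w=\frac{d\tau}{d\pi_0},\qquad \mu(z)=\mathbb E[\phi(Y)\mid Z=z],\qquad (\tau f)(x)=\int f(a,x)\,\tau(da\mid x).
$$
Then $\mathbb E[\tau f(X)]=\mathbb E[w(Z)f(Z)]$ for bounded $f$. The null $H_0:\nu(\pi)=\nu(\pi')$ is equivalent to
$$
\Delta:=\chi(\pi)-\chi(\pi')=\mathbb E[w\mu]=0 .
$$
For candidate nuisances $(\tilde w,\tilde\mu)$, the doubly robust score of [1] is
$$
\varphi_{\tilde w,\tilde\mu}(O)=\tilde w(Z)\{\phi(Y)-\tilde\mu(Z)\}+\tau\tilde\mu(X).
$$

Fix $\alpha\in(0,1)$. A test is a function of the sample with values in $[0,1]$, giving the probability of rejection. It is **exact** in a model if its expectation equals $\alpha$ under every null law of the model. The classical term is *similar*. It is **trivial** if its expectation equals $\alpha$ under every law of the model.

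### 2.2 Working models

Fix bounded features $\psi:\mathcal A\times\mathcal X\to\mathbb R^d$ and bounded *offsets* $\hat w,\hat\mu$. The offsets may be fixed, for instance zero, or fitted on a pilot sample of $n_0$ records. Expectations involving them are conditional on the pilot.

**Assumption 2** (One correct model). Almost surely, either $w-\hat w=\psi^\top\theta$ for some $\theta\in\mathbb R^d$, or $\mu-\hat\mu=\psi^\top C$ for some $C\in\mathcal H^d$.

The analyst knows neither the coefficients nor which model holds. With zero offsets, one takes $\psi$ to be a basis of the sum of the two models.

The outcome model is then the conditional mean operator model of [1] with a finite-rank kernel on $\mathcal A\times\mathcal X$. Provided the weights are bounded, the weight model covers inverse propensities that are linear in known features, unknown action probabilities in finitely many strata, and finite lists of candidate logging policies. If the weight model is correct, $\hat\mu$ can come from any learner. A known logging policy corresponds to $\hat w=w$ and $d=0$.

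## 3 A determinant-weighted score

Let $G=\mathbb E[\psi\psi^\top]$ and $\kappa=\det G$. Let $\Pi f=\psi^\top G^{+}\mathbb E[\psi f]$ denote least-squares projection on the features, and define
$$
R=\mathbb E\big[(I-\Pi)(w-\hat w)\cdot(I-\Pi)(\mu-\hat\mu)\big].
$$
Assumption 2 gives $R=0$. In general, $\|R\|\le\|w-\hat w\|_{L^2}\|\mu-\hat\mu\|_{L^2}$.

Population least squares identifies $\Delta-R$. This fact underlies higher-order influence functions [17] and the double robustness of linear regression [18]. Sample least squares is biased because it inverts a random matrix. To test for a zero, however, we may multiply through by the determinant.

For a block of $b\ge d+1$ records, write $\psi_i=\psi(Z_i)$ and
$$
\varphi_i=\varphi_{\hat w,\hat\mu}(O_i),\qquad 
\varepsilon_i=\phi(Y_i)-\hat\mu(Z_i),\qquad 
u_i=\tau\psi(X_i)-\hat w(Z_i)\psi_i .
$$
With $G_{-i}=\sum_{j\ne i}\psi_j\psi_j^\top$ and $\operatorname{adj}$ the adjugate, the block score is
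$$
\xi=\frac{\sqrt b}{b(b-1)\cdots(b-d)}\sum_{i=1}^b\Big\{\det(G_{-i})\,\varphi_i+u_i^\top\operatorname{adj}(G_{-i})\sum_{j\ne i}\psi_j\varepsilon_j\Big\}. \tag{1}
$$
When $G_{-i}$ is invertible, the $i$th summand is $\det G_{-i}$ times the doubly robust score of record $i$, with the outcome model refitted by least squares on the other records.

**Proposition 3** (Mean of the score). *We have $\mathbb E\xi=\sqrt b\,\kappa\,(\Delta-R)$, whether or not $G$ is invertible. Moreover, $\|\xi\|\le B:=B_0\sqrt b$ for every block, where $B_0\ge1$ is computable from $d$ and the bounds on $\psi,\hat w,\hat\mu$.*

The proof uses the determinantal identity behind unbiased regression by volume sampling [19]. Under $H_0$ and Assumption 2, disjoint blocks thus give bounded independent scores with mean exactly zero.

## 4 A martingale-based calibration

The law of these scores is still unknown. We calibrate them by moving probability mass among finitely many labels through fair bets. The bets follow the hedging proof of the central limit theorem of Shafer and Vovk [20]. Related uses of conditional rejection probabilities and of measure-valued martingales appear in [21, 22].

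A *soft partition* with parameters $(M,\epsilon,L)$ consists of $C^3$ functions $h_1,\dots,h_M:\mathcal H\to[\epsilon,1]$ that sum to one, whose first three derivatives have operator norm at most $L$, and that satisfy
$$
|\operatorname{tr}(D^2h_j(s)V)|\le L\big(\|V\|_{\rm HS}+|\operatorname{tr}V|\big) \tag{2}
$$
for all $s$ and all trace-class $V$.

Let $\hat\Sigma$ be the average of $\xi\otimes\xi$ over $N_0$ blocks, and let $\Gamma\sim\mathcal N(0,\hat\Sigma)$. The partition may depend on $\hat\Sigma$, but its parameters may not. For $N$ further scores, put $S_t=N^{-1/2}\sum_{l\le t}\xi_l$ and
$$
v_{j,t}(s)=\mathbb E_\Gamma\, h_j\big(s+\sqrt{1-t/N}\;\Gamma\big).
$$

**Algorithm 1** (Exact calibration).

1. Set $\omega_{j,0}=\mathbb E_\Gamma h_j(\Gamma)$ for $j\le M$.
2. For $t=1,\dots,N$, compute $g_{j,t}=\nabla v_{j,t}(S_{t-1})$. If $\omega_{j,t-1}\ge B\|g_{j,t}\|/\sqrt N$ for all $j$, set $\omega_{j,t}=\omega_{j,t-1}+\langle g_{j,t},\xi_t\rangle/\sqrt N$. Otherwise set $\omega_t=\omega_{t-1}$.
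3. Return a label $J$ drawn from $\omega_N$.

**Proposition 4** (Calibration and tracking). *Let the $N_0+N$ scores be i.i.d. and bounded by $B\ge1$. Then every $\omega_t$ is a probability vector, and the following hold.*

*i) If $\mathbb E\xi=0$, then $\mathbb P(J=j\mid\hat\Sigma)=\omega_{j,0}$. This remains true if further updates are skipped by a predictable rule.*

*ii) Whatever $\mathbb E\xi$ is, if $N_0\le N$ then*
$$
\mathbb E\,\|\omega_N-h(S_N)\|_1\le\frac{15\,MLB^3}{\epsilon\sqrt{N_0}} .
$$

Under the null, the label therefore has exactly the law it would have if $S_N$ were Gaussian with covariance $\hat\Sigma$, however poor that estimate is.

## 5 Testing the counterfactual outcome distributions

### 5.1 Level and power

We apply Algorithm 1 to smoothed spherical shells of equal Gaussian mass. Let $r(s)=(1+\|s\|^2)^{1/2}$, and let $F$ be the distribution function of $r(\Gamma)+\zeta/M$, where $\zeta$ is an independent standard normal. Put $c_j=F^{-1}(1-j/M)$, with $c_0=\infty$ and $c_M=-\infty$. With $\Phi$ the standard normal distribution function, define
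$$
\bar h_j(s)=\Phi\big(M(c_{j-1}-r(s))\big)-\Phi\big(M(c_j-r(s))\big),\qquad 
h_j=(1-M^{-1})\bar h_j+M^{-2}. \tag{3}
$$
The p-value is
$$
\hat p=(J-U)/M,
$$
where $U$ is an independent uniform variable on $[0,1]$. If there are too few records to form the blocks, we return $U$.

**Theorem 5** (Exact double robustness). *Under $H_0$ and Assumption 2, $\hat p$ is uniform on $[0,1]$, for every $n$ and every choice of $n_0,N_0,M$ and $b\ge d+1$.*

For the asymptotic results, take $n_0=o(n)$, $N_0=\lceil\sqrt n\rceil$ and $b=M=\lceil\log n\rceil+d+1$, and form as many further blocks as possible. Then $Nb/n\to1$.

**Assumption 6** (Conditions for power). The law $P$ and the features are fixed, and $G$ is invertible. The offsets are uniformly bounded and converge in $L^2(P)$, in probability, to fixed functions $\bar w,\bar\mu$. Finally, $R=o_P(n^{-1/2})$.

With fixed offsets and one correct model, this only asks that $G$ be invertible. The condition on $R$ also holds under the usual product-rate condition, even if both linear models are wrong. Define
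$$
w^*=\bar w+\Pi(w-\bar w),\qquad \mu^*=\bar\mu+\Pi(\mu-\bar\mu),\qquad \varphi^*=\varphi_{w^*,\mu^*}.
$$
Let $\Sigma=\operatorname{Cov}\varphi^*$, and let $\Gamma^*\sim\mathcal N(0,\Sigma)$ be independent of the data. Our benchmark is the full-sample MMD test that knows these quantities:
$$
S^*=n^{-1/2}\sum_{i=1}^n\varphi^*(O_i),\qquad p^*=\mathbb P\big(\|\Gamma^*\|\ge\|S^*\|\ \big|\ S^*\big).
$$

**Theorem 7** (No asymptotic loss). *Suppose Assumption 6 holds.*

*i) If $\Delta=0$ and $\Sigma\ne0$, then $\hat p-p^*\to0$ in probability, under $P$ and under every contiguous sequence of alternatives.*

*ii) If $\Delta\ne0$, then $\hat p\to0$ in probability.*

Consider $n^{-1/2}$-alternatives along a quadratic-mean differentiable path with score $s$. By Le Cam's third lemma [23], the power tends to
$$
\mathbb P(\|\Gamma^*+\delta\|>c_\alpha),\qquad \delta=\mathbb E[\varphi^*s], \tag{4}
$$
where $c_\alpha$ is the upper $\alpha$-quantile of $\|\Gamma^*\|$. If $w^*=w$ and $\mu^*=\mu$, then $\varphi^*$ is the efficient influence function derived in [1]. This happens when both linear models are correct, and also when the weight model is correct and $\hat\mu$ is consistent at any rate.

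For a comparison with DR-KPT, take binary outcomes, so that $\Sigma$ has rank one, and a standardized shift $a$. With the true nuisances, the DR-KPT statistic converges to $\operatorname{sign}(\zeta_2+a/\sqrt2)(\zeta_1+a/\sqrt2)$, for independent standard normals $\zeta_1,\zeta_2$. At $\alpha=0.05$ and $a=2.8$, its limiting power is $0.62$, whereas (4) equals $0.80$.

### 5.2 Exact normality and confidence sets

A finer partition calibrates the whole statistic.

**Theorem 8** (Exact normality). *There is a randomized statistic $\Gamma^\sharp\in\mathcal H$ whose law given $\hat\Sigma$ is exactly $\mathcal N(0,\hat\Sigma)$ under $H_0$ and Assumption 2. If Assumption 6 also holds, then $\Gamma^\sharp=\kappa S^*+o_P(1)$.*

Any procedure calibrated for a centered Gaussian vector with covariance $\hat\Sigma$, such as a simultaneous test at several outcome locations, therefore keeps its exact error rate under $H_0$.

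Replacing $\varphi_i$ by $\varphi_i-\Delta_0$ in (1) changes the mean to $\sqrt b\,\kappa(\Delta-\Delta_0-R)$. Inverting the resulting tests gives a confidence set for $\Delta$ with coverage exactly $1-\alpha$ under Assumption 2. Taking $\tau=\pi$ gives such a set for the CPME itself.

## 6 Models that admit an exact test

### 6.1 A dichotomy for logging models

Linearity of the weights might look like a convenience of our construction. We show that it is necessary.

Let $\mathcal A$ be finite, $\pi\ne\pi'$ and $|\mathcal Y|\ge2$. Let $\mathcal Q$ be a set of everywhere positive logging policies, with the topology of pointwise convergence. Write $\mathcal P(\mathcal Q)$ for the model in which $\pi_0\in\mathcal Q$ and the laws $P_X$ and $P_{Y\mid A,X}$ are unrestricted.

**Theorem 9** (Characterization).

*i) Suppose $\mathcal P(\mathcal Q)$ admits a nontrivial exact test at some sample size. Then the weights $\tau/q$, for $q$ in a nonempty open subset of $\mathcal Q$, lie in one finite-dimensional space of bounded functions.*

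*ii) Let $\mathcal Q=\{q_\theta\}$, where $\theta$ ranges over a connected open subset of a Euclidean space and each $q_\theta(a\mid x)$ is real analytic in $\theta$. A nontrivial exact test exists at some sample size if and only if the weights $\tau/q_\theta$ span a finite-dimensional space of bounded functions.*

For analytic models there are thus two cases. Either every exact test has the power of a coin toss, or Theorems 5 and 7 apply. The first case includes logistic regression, and smoothness of the outcome model does not help.

**Corollary 10** (Logistic logging and smooth outcomes). *Let $\mathcal X=[0,1]$, $\mathcal A=\mathcal Y=\{0,1\}$, $\pi=\delta_1$, $\pi'=\delta_0$ and $0<r_0\le1/2$. Leave $P_X$ unrestricted, and suppose both that*
$$
\pi_0(1\mid x)=(1+e^{-\theta x})^{-1},\qquad|\theta|<r_0,
$$
*and that $\mathbb P(Y=1\mid a,x)-1/2$ has norm less than $r_0$ in a Gaussian RKHS. In this model, every exact test and every unbiased level-$\alpha$ test is trivial, at every sample size.*

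### 6.2 Many strata

We finally let the dimension grow. Take $\mathcal X=\{1,\dots,K\}$, $\mathcal A=\{0,1\}$, $\pi=\delta_1$ and $\pi'=\delta_0$, and let $\mathcal Q$ contain all positive logging policies. We call each pair $(a,x)$ a cell.

**Theorem 11** (Threshold for exactness). *Let $K=K_n\to\infty$.*

*i) Every symmetric exact test equals $\alpha$ on every sample that misses a cell. Consequently, if $n\le\frac12K\log K$, the power of every exact test tends to $\alpha$, uniformly over the model.*

*ii) If $n/(K\log K)\to\infty$, there is an exact test with the following property. Consider any sequence of laws with $\pi_0\ge c$ and cell probabilities at least $c/K$, for a constant $c>0$. If $\sqrt n\Delta\to\delta$ and $\operatorname{Cov}\varphi_{w,\mu}\to\Sigma\ne0$ in trace norm, its power tends to $\mathbb P(\|\Gamma^*+\delta\|>c_\alpha)$.*

With cell indicators as features, the sample Gram determinant vanishes precisely when a cell is missed. Part i) shows that every exact test shares this property of the score (1).

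## 7 Discussion

A doubly robust comparison of two policies can have exact size and the local power of the full-sample kernel test. For analytic logging models with finitely many actions, our construction covers every model in which exact size is compatible with any power.

The results have several limits. The test is randomized, its tuning was chosen for simple proofs, and we have not studied its small-sample power numerically. Outside Theorem 11, the power analysis keeps $d$ fixed. Unbounded weights, such as those between shifted Gaussian policies, are covered by Theorem 5 only through the outcome model. The impossibility results do not exclude conservative tests. A characterization for continuous action spaces remains open.

## References

[1] H. Zenati, B. Bozkurt, A. Gretton. Doubly-robust estimation of counterfactual policy mean embeddings. *NeurIPS*, 2025.

[2] K. Muandet, M. Kanagawa, S. Saengkyongam, S. Marukatat. Counterfactual mean embeddings. *JMLR*, 2021.

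[3] D. Martinez-Taboada, A. Ramdas, E. Kennedy. An efficient doubly-robust test for the kernel treatment effect. *NeurIPS*, 2023.

[4] I. Kim, A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.

[5] A. Luedtke, I. Chung. One-step estimation of differentiable Hilbert-valued parameters. *Ann. Statist.*, 2024.

[6] H. Zenati, A. Gretton. Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034.

[7] S. Jain, A. Luedtke. Conditional distributional treatment effects: doubly robust estimation and testing. arXiv:2603.16829.

[8] R. Leman, B. Bozkurt, S. Tanji, A. Gretton, H. Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227.

[9] P. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *JASA*, 1984.

[10] J. Fawkes, R. Hu, R. Evans, D. Sejdinovic. Doubly robust kernel statistics for testing distributional treatment effects. *TMLR*, 2024.

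[11] N. Thams, S. Saengkyongam, N. Pfister, J. Peters. Statistical testing under distributional shifts. *JRSS B*, 2023.

[12] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*, 2024.

[13] J. Romano, M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

[14] Yu. Linnik. *Statistical Problems with Nuisance Parameters*. AMS, 1968.

[15] Z. Zhang, A. Ramdas, R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.*, 2024.

[16] A. McCormack. The unbiasedness threshold. Preprint, 2025.

[17] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[18] J. Robins, M. Sued, Q. Lei-Gomez, A. Rotnitzky. Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.*, 2007.

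[19] M. Dereziński, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.

[20] G. Shafer, V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[21] N. Koning, S. van Meer. Anytime validity is free: inducing sequential tests. Preprint, 2025.

[22] R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

[23] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[24] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

[25] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.

## Appendix

- Appendix A analyzes the block score.
- Appendix B analyzes the calibration.
- Appendix C proves the results of Section 5.
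- Appendix D proves the characterization and its corollary.
- Appendix E treats many strata.

## A Analysis of the score

**Proof of Proposition 3.** For records $O_0,\dots,O_d$, let $\Psi$ be the matrix with rows $\psi_1^\top,\dots,\psi_d^\top$, and put
$$
H(O_0,\dots,O_d)=\frac1{d!}\Big\{(\det\Psi)^2\varphi_0+\det(\Psi)\,u_0^\top\operatorname{adj}(\Psi)\,(\varepsilon_1,\dots,\varepsilon_d)^\top\Big\}.
$$
This is a polynomial in bounded quantities, so $\|H\|\le B_0$ for a computable $B_0$.

To check the next identities, pair with a vector of $\mathcal H$ and treat $\varepsilon$ as scalar. By Cramer's rule, the $l$th entry of $\operatorname{adj}(\Psi)\varepsilon$ is the determinant of $\Psi$ with column $l$ replaced by $\varepsilon$. Summing over the $d$-subsets $I$ of the block that omit $i$, the Cauchy–Binet formula gives
$$
\sum_I(\det\Psi_I)^2=\det G_{-i},\qquad 
\sum_I\det(\Psi_I)\operatorname{adj}(\Psi_I)\varepsilon_I=\operatorname{adj}(G_{-i})\sum_{j\ne i}\psi_j\varepsilon_j .
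$$
Hence $\xi/\sqrt b$ is the U-statistic with kernel $H$, which proves the bound on $\xi$.

For i.i.d. pairs $(f_i,g_i)$ of bounded vectors in $\mathbb R^d$, expanding both determinants gives
$$
\mathbb E[\det(f_1,\dots,f_d)\det(g_1,\dots,g_d)]=d!\,\det\mathbb E[fg^\top].
$$
Consequently, for every law $Q$ of a record,
$$
\int H\,dQ^{\otimes(d+1)}=\det(G_Q)\,\mathbb E_Q\varphi+(\mathbb E_Qu)^\top\operatorname{adj}(G_Q)\,\mathbb E_Q[\psi\varepsilon]. \tag{5}
$$

If $G$ is singular, each row $v^\top$ of $\operatorname{adj}G$ satisfies $v^\top G=0$, so $v^\top\psi=0$ almost surely. Then (5) vanishes at $P$, as claimed.

If $G$ is invertible, (5) equals $\kappa\Theta$ at $P$, where $\Theta=\mathbb E\varphi+(\mathbb Eu)^\top G^{-1}\mathbb E[\psi\varepsilon]$. The identity $\mathbb E[\tau f]=\mathbb E[wf]$ yields
$$
\mathbb E\varphi=\Delta-\mathbb E[(w-\hat w)(\mu-\hat\mu)],\qquad 
\mathbb Eu=\mathbb E[(w-\hat w)\psi],\qquad 
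\mathbb E[\psi\varepsilon]=\mathbb E[\psi(\mu-\hat\mu)].
$$
The second term of $\Theta$ is therefore $\mathbb E[\Pi(w-\hat w)\,\Pi(\mu-\hat\mu)]$. Orthogonality gives $\Theta=\Delta-R$. ∎

**Lemma A.1** (Linearization). *Under Assumption 6 and $H_0$, $S_N=\kappa S^*+o_P(1)$. Moreover, $\mathcal N(0,\hat\Sigma)$ converges weakly to $\mathcal N(0,\kappa^2\Sigma)$, in probability.*

**Proof.** Condition on the pilot. The kernel $H$ is bounded and of fixed order. Hoeffding's decomposition [23, Chapter 12], applied to each coordinate in an orthonormal basis, gives
$$
\mathbb E\Big\|\xi-\mathbb E\xi-b^{-1/2}\sum_{i=1}^b\iota(O_i)\Big\|^2=O(1/b),
$$
where $\iota(o)$ is the derivative of (5) at $t=0$ along $Q=(1-t)P+t\delta_o$.

Put $\theta=G^{-1}\mathbb Eu$ and $C=G^{-1}\mathbb E[\psi\varepsilon]$. Differentiating $\det(G_Q)\Theta(Q)$ gives
$$
\iota=\kappa\big\{\varphi+u^\top C+\theta^\top\psi\,(\varepsilon-\psi^\top C)-\Theta+(\psi^\top G^{-1}\psi-d)\Theta\big\}.
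$$
The first three terms in braces sum to $\varphi_{\tilde w,\tilde\mu}$, where $\tilde w=\hat w+\Pi(w-\hat w)$ and $\tilde\mu=\hat\mu+\Pi(\mu-\hat\mu)$. These two functions are uniformly bounded and converge in $L^2$ to $w^*,\mu^*$. For $f=\tilde\mu-\mu^*$, dominated convergence gives
$$
\mathbb E\|\tau f\|^2\le2\|f\|_\infty\,\mathbb E\big[|w|\,\|f\|\big]=o_P(1).
$$
Since $\Theta=-R=o_P(n^{-1/2})$, it follows that $\iota\to\kappa\varphi^*$ in $L^2$, in probability. In particular, $\mathbb E\varphi^*=0$. Therefore
$$
\xi_t=\kappa b^{-1/2}\sum_{i\in\text{block }t}\varphi^*(O_i)+\rho_t-\kappa\sqrt b\,R,
$$
where the $\rho_t$ are conditionally i.i.d. and centered, with $\mathbb E\|\rho_t\|^2=o_P(1)$. Summing over blocks and using $Nb/n\to1$ proves the first claim.

The same expansion shows that $\Sigma_\xi:=\mathbb E[\xi\otimes\xi]\to\kappa^2\Sigma$ in trace norm. Variance bounds give
$$
\mathbb E\|\hat\Sigma-\Sigma_\xi\|_{\rm HS}+\mathbb E|\operatorname{tr}(\hat\Sigma-\Sigma_\xi)|\le2B^2/\sqrt{N_0}. \tag{6}
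$$
Thus $\hat\Sigma\to\kappa^2\Sigma$ in Hilbert–Schmidt norm, and the traces converge. The first fact gives convergence of the finite-dimensional Gaussian marginals. The two together give convergence of the trace outside any finite-dimensional subspace, and hence tightness. ∎

## B Analysis of the calibration

**Proof of Proposition 4.** Since $\sum_jv_{j,t}=1$, we have $\sum_jg_{j,t}=0$, so the updates preserve total mass. The check in step 2 preserves nonnegativity. Both the check and $g_{j,t}$ are determined before $\xi_t$ is seen. If $\mathbb E\xi=0$, then $\omega_t$ is a martingale given $\hat\Sigma$, with or without further predictable skipping. This proves i).

For ii), fix $j$ and omit it from the notation. Each $v_t$ inherits the lower bound and the derivative bounds of $h$, including (2). Also,
$$
v_{t-1}(s)=\mathbb E_\Gamma\, v_t(s+\Gamma/\sqrt N).
$$
Let $V_t=D^2v_t(S_{t-1})$. Expanding $v_t$ about $S_{t-1}$, with increments $\xi_t/\sqrt N$ and $\Gamma/\sqrt N$, gives
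$$
v_t(S_t)-v_{t-1}(S_{t-1})=\frac{\langle g_t,\xi_t\rangle}{\sqrt N}
+\frac{\operatorname{tr}\{V_t(\xi_t\otimes\xi_t-\Sigma_\xi)\}}{2N}
+\frac{\operatorname{tr}\{V_t(\Sigma_\xi-\hat\Sigma)\}}{2N}+e_t .
$$
We bound the expected maximum of the absolute partial sums of the last three terms.

- The second term is a martingale difference with variance at most $L^2B^4/(4N^2)$. Doob's inequality gives the bound $LB^2/\sqrt N$.
- For the third term, (2) and (6) give $LB^2/\sqrt{N_0}$. Inequality (6) uses only independence and boundedness of the scores.
- Since $\operatorname{tr}\hat\Sigma\le B^2$, we have $\mathbb E_\Gamma\|\Gamma\|^3\le3B^3$. Hence $|e_t|\le LB^3N^{-3/2}$, which sums to $LB^3/\sqrt N$.

It follows that
$$
\mathcal E:=\sum_{j=1}^M\max_{t\le N}\Big|v_{j,t}(S_t)-\omega_{j,0}-N^{-1/2}\sum_{l\le t}\langle g_{j,l},\xi_l\rangle\Big|
$$
satisfies $\mathbb E\mathcal E\le3MLB^3/\sqrt{N_0}$.

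We may assume $LB/\sqrt N\le\epsilon/2$, since otherwise the claimed bound exceeds $2$. On the event $\mathcal E\le\epsilon/2$, no update is skipped. Indeed, if none was skipped before time $t$, then
$$
\omega_{j,t-1}\ge v_{j,t-1}(S_{t-1})-\mathcal E\ge\epsilon/2\ge B\|g_{j,t}\|/\sqrt N .
$$
On this event, $\|\omega_N-h(S_N)\|_1\le\mathcal E$. Off it, the distance is at most $2\le4\mathcal E/\epsilon$. Taking expectations proves ii). ∎

## C Analysis of the test

**Proof of Theorem 5.** By (3), $\mathbb E_\Gamma h_j(\Gamma)=1/M$. Given the pilot, Proposition 3 shows that the scores are centered. Proposition 4 i) makes $J$ uniform on $\{1,\dots,M\}$, so $(J-U)/M$ is uniform on $[0,1]$. ∎

**Proof of Theorem 7.** The first three derivatives of $r$ are bounded, and $D^2r=(I-\nabla r\otimes\nabla r)/r$. Each Hessian in (3) is therefore a combination of the identity and one rank-one operator. It follows that (3) is a soft partition with $\epsilon=M^{-2}$ and $L=O(M^3)$. Since $M$ and $B^2$ are $O(\log n)$, Proposition 4 ii) gives
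$$
\mathbb E\|\omega_N-\bar h(S_N)\|_1\to0 .
$$
Let $\tilde p=1-F(r(S_N)+\zeta/M)$, with a fresh standard normal $\zeta$. Given the data, $\lceil M\tilde p\rceil$ has law $\bar h(S_N)$. We can therefore couple it to equal $J$ with probability tending to one, and then
$$
\hat p-\tilde p=o_P(1). \tag{7}
$$

For i), Lemma A.1 shows that $F$ converges to the distribution function $F_\infty$ of $r(\kappa\Gamma^*)$. This limit is continuous because $\Sigma\ne0$, so the convergence is uniform. Hence
$$
\tilde p=1-F_\infty(r(\kappa S^*))+o_P(1)=p^*+o_P(1).
$$
Convergence to zero in probability transfers to contiguous sequences.

For ii), Proposition 3 gives $S_N=\kappa\sqrt{Nb}\,(\Delta-R)+O_P(B)$, whose norm has order $\sqrt n$. On the other hand, $\|\Gamma\|=O_P(B)=O_P(\sqrt{\log n})$. Thus $\tilde p\to0$, and (7) concludes. ∎

**Proof of Theorem 8.** Fix a dense sequence $(s_j)$ in the separable space $\mathcal H$, with $\|s_j\|\le j$. Define
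$$
\bar h_j(s)=\frac{\exp(-M\|s-s_j\|^2)}{\sum_{l\le M}\exp(-M\|s-s_l\|^2)},\qquad h_j=(1-M^{-1})\bar h_j+M^{-2}.
$$
The vector $\bar h$ is a softmax of affine functions whose slopes have norm at most $2M^2$. Its first three derivatives are combinations of tensor products of these slopes, with bounded total coefficient. Thus $h$ is a soft partition with $L=O(M^6)$.

Run Algorithm 1, and draw $\Gamma^\sharp$ from the density $h_J/\omega_{J,0}$ with respect to $\hat\gamma=\mathcal N(0,\hat\Sigma)$. By Proposition 4 i), the law of $(\Gamma^\sharp,J)$ given $\hat\Sigma$ is $\hat\gamma(ds)h_j(s)$. Summing over $j$ proves exact normality.

For the approximation, suppose $W_n$ converges in distribution and $J_n$ has conditional law $h(W_n)$. By tightness and density, $\min_{j\le M}\|W_n-s_j\|\to0$ in probability. When this minimum is at most $\eta$, the labels at distance more than $2\eta$ have total probability at most $Me^{-3M\eta^2}+1/M$. Hence $W_n-s_{J_n}=o_P(1)$.

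By Lemma A.1, this applies to $(\Gamma^\sharp,J)$. By Proposition 4 ii), it also applies to $(S_N,J)$, up to vanishing total variation. Therefore $\Gamma^\sharp=S_N+o_P(1)=\kappa S^*+o_P(1)$. ∎

## D Proof of the characterization

**Proof of Theorem 9 i).** Average the test over permutations of the sample, which preserves its power, and subtract $\alpha$. Call the resulting bounded symmetric function $T$. As in the algebraic study of tests [14, 16], we use that its expectation is a polynomial in the underlying law.

A *unit* is a tuple $\mathbf u=(x,(y_a)_{a\in\mathcal A})$ of a context and potential outcomes. On finitely supported signed measures over units, define linear maps by
$$
D\delta_{\mathbf u}=\sum_a\tau(a\mid x)\,\delta_{y_a},\qquad 
\mathsf O_q\delta_{\mathbf u}=\sum_aq(a\mid x)\,\delta_{(x,a,y_a)} .
$$
If $\Lambda$ is a probability measure, then $\mathsf O_q\Lambda$ is a law of records with logging policy $q$, for which $\nu(\pi)-\nu(\pi')=D\Lambda$. Put $\mathcal K=\ker D$, and define the symmetric multilinear form
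$$
\mathcal B_q(\Lambda_1,\dots,\Lambda_n)=\int T\,d(\mathsf O_q\Lambda_1\otimes\cdots\otimes\mathsf O_q\Lambda_n).
$$

*Step 1: $\mathcal B_q$ vanishes on $\mathcal K^n$.* Let $\Lambda\in\mathcal K$ be supported on $\mathcal X_0\times\mathcal Y_0^{\mathcal A}$, with $\mathcal X_0$ and $\mathcal Y_0$ finite. The uniform law $\Lambda_0$ on this set lies in $\mathcal K$, because $\sum_a\tau(a\mid x)=0$. For small $|t|$, the measure $\Lambda_0+t\Lambda$ is a positive multiple of a probability measure in $\mathcal K$. By exactness, the polynomial
$$
t\mapsto\mathcal B_q(\Lambda_0+t\Lambda,\dots,\Lambda_0+t\Lambda)
$$
vanishes near zero. Its coefficient of $t^n$, which is $\mathcal B_q(\Lambda,\dots,\Lambda)$, is therefore zero. Polarization completes the step.

*Step 2: reduction to one record.* Every law in the model is generated by a distribution of units, for example with potential outcomes independent given $X$. Its expectation of $T$ is an average of the values $\mathcal B_q(\delta_{\mathbf u_1},\dots,\delta_{\mathbf u_n})$. Since the test is nontrivial, some $\mathcal B_q$ is nonzero.

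Among all $q\in\mathcal Q$ and all tuples with $\mathcal B_q(\Lambda_1,\dots,\Lambda_n)\ne0$, choose one with the largest number of arguments in $\mathcal K$. Call its policy $q_0$. By Step 1 and symmetry, we may assume $\Lambda_1\notin\mathcal K$. Fix the other arguments and set
$$
\ell_q(\Lambda)=\mathcal B_q(\Lambda,\Lambda_2,\dots,\Lambda_n).
$$
By maximality, $\ell_q$ vanishes on $\mathcal K$ for every $q\in\mathcal Q$. It therefore factors through $D$: there is a function $f_q$ on $\mathcal Y$ with $\ell_q(\Lambda)=\int f_q\,d(D\Lambda)$. Since $\ell_{q_0}\ne0$ and $D\Lambda$ always has total mass zero, $f_{q_0}(y)\ne f_{q_0}(y')$ for some $y,y'$.

*Step 3: recovering the weights.* Put
$$
t_q(o)=\int T(o,\cdot)\,d(\mathsf O_q\Lambda_2\otimes\cdots\otimes\mathsf O_q\Lambda_n).
$$
This is a linear combination of finitely many sections $T(\cdot,o_2,\dots,o_n)$. The sections are bounded and do not depend on $q$, and the coefficients are polynomials in finitely many values of $q$. Evaluating $\ell_q$ at a unit gives
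$$
\sum_aq(a\mid x)\,t_q(x,a,y_a)=\sum_a\tau(a\mid x)f_q(y_a).
$$
Change only the coordinate $y_a$, from $y$ to $y'$, and subtract. With $c(q)=f_q(y)-f_q(y')$, we obtain
$$
c(q)\,\frac{\tau(a\mid x)}{q(a\mid x)}=t_q(x,a,y)-t_q(x,a,y')\qquad\text{for all }a,x. \tag{8}
$$
The right side lies in a fixed finite-dimensional space $\mathcal V$ of bounded functions. Evaluating (8) at one point where $\tau\ne0$ shows that $c$ is continuous. Thus $\{q:c(q)\ne0\}$ is open and contains $q_0$, and $\tau/q\in\mathcal V$ on this set. ∎

**Proof of Theorem 9 ii).** Suppose a nontrivial exact test exists. By i), $\tau/q_\theta\in\mathcal V$ on a nonempty open set of parameters. Choose points $z_1,\dots,z_m$ and a basis $f_1,\dots,f_m$ of $\mathcal V$ with $f_j(z_l)=\mathbf 1\{j=l\}$. A function $f$ belongs to $\mathcal V$ exactly when $f(z)=\sum_jf(z_j)f_j(z)$ for all $z$. For $f=\tau/q_\theta$, these identities are analytic in $\theta$, so they extend to the whole connected parameter set.

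Conversely, let $\psi$ be a basis of the span of the weights, and use zero offsets. Theorem 5 gives exactness. Choose $z_1,\dots,z_d$ with $\psi(z_1),\dots,\psi(z_d)$ linearly independent, and let $P_X$ be uniform on their contexts. Then $G$ is invertible, and $\tau$ is nonzero at $z_1$. Let $Y=y$ at $z_1$ and $Y=y'\ne y$ elsewhere. This law violates $H_0$, so the power tends to one by Theorem 7 ii). ∎

**Proof of Corollary 10.** Exactness was used only in Step 1. Taking $\mathcal Y_0=\{0,1\}$ there, we need it only for finitely supported laws whose conditional success probabilities are arbitrarily close to $1/2$. Gaussian Gram matrices at distinct points are invertible. The deviations from $1/2$ therefore have an RKHS interpolant of arbitrarily small norm, and these laws belong to the model.

A nontrivial exact test would thus force the functions $1+e^{-\theta x}$, for $\theta$ in some interval, into a finite-dimensional space. This contradicts the linear independence of exponentials.

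Each null law just used is a limit of alternatives in the model with the same finite support. By continuity of the power, an unbiased level-$\alpha$ test has expectation $\alpha$ at these laws, and the same argument applies. ∎

## E Analysis with many strata

**Proof of Theorem 11 i).** Use the notation of Appendix D. By continuity in $q$, Step 1 also holds for policies that have zeros. Let $P$ be a finitely supported law of records that gives no mass to a cell, say $(1,x_0)$. Write $P=\mathsf O_q\Lambda$ with $q(1\mid x_0)=0$, and $D\Lambda=\sum_y\lambda_y\delta_y$, where $\sum_y\lambda_y=0$.

Fix an outcome $y^\circ$, and let $\mathbf u_y$ be the unit with context $x_0$ and potential outcomes $y_0=y^\circ$, $y_1=y$. The measure $\Lambda'=\sum_y\lambda_y\delta_{\mathbf u_y}$ satisfies $\mathsf O_q\Lambda'=0$ and $D\Lambda'=D\Lambda$. Hence
$$
\int T\,dP^{\otimes n}=\mathcal B_q(\Lambda-\Lambda',\dots,\Lambda-\Lambda')=0 .
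$$
This holds for every such $P$. By polarization, $T$ vanishes on every sample that avoids the cell.

The power therefore differs from $\alpha$ by at most the probability that all cells are hit. At least $K$ of the $2K$ cells have probability at most $1/K$. Multinomial counts are negatively associated [24], so the probability of hitting all of these cells is at most the product of the individual probabilities. It is thus at most
$$
\{1-(1-1/K)^n\}^K\le\exp\{-K(1-1/K)^n\},
$$
which tends to zero when $n\le\frac12K\log K$. ∎

**Proof of Theorem 11 ii).** We simulate an experiment with a known logging policy by queueing unread outcomes, a device from offline bandit evaluation [25]. Put $\eta=(K\log K/n)^{1/4}\to0$ and $n_0=\lceil\eta n\rceil$.

*Construction.* From the first $n_0$ records, compute the cell means $\hat\mu$, set to zero in empty cells, and the add-one estimate $\hat q$ of $\pi_0$. Place the outcomes of the next $n_0$ records, unread, in one queue per cell.

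Before each later record $i$, check that every queue is nonempty. If so, draw $\tilde A_i\sim\hat q(\cdot\mid X_i)$ and remove the first outcome $\tilde Y_i$ from queue $(\tilde A_i,X_i)$. Then append $Y_i$, unread, to queue $(A_i,X_i)$.

Apply the test of Section 5 to the records $(X_i,\tilde A_i,\tilde Y_i)$, with $d=0$, $b=1$, $\hat w=\tau/\hat q$, $M=\lceil\log n\rceil$ and $N_0=\lceil\sqrt n\rceil$. If a check fails, skip all remaining updates. If it fails before $\hat\Sigma$ is formed, return a uniform p-value.

*Exactness.* Represent the outcomes arriving in each cell as an infinite i.i.d. sequence, independent of all contexts and actions. This defines the synthetic records even after a failed check.

Consider the filtration generated by the pilot, the contexts and actions revealed so far, and the synthetic records. Each synthetic record is independent of the past given the pilot, and has law $P_X\times\hat q\times P_{Y\mid A,X}$. Its score therefore has mean $\Delta$. Queue lengths are predictable, so Proposition 4 i) gives exactness.

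*No queue empties.* Let $P_z$ be the probability of cell $z$. By Bernstein's inequality and a union bound, with probability tending to one all pilot counts have relative error
$$
O\big(\sqrt{K\log K/n_0}\big)=O(\eta^{3/2}).
$$
On this event, $\hat q/\pi_0=1+O(\eta^{3/2})$ uniformly. At every check, arrivals minus removals in cell $z$ have conditional mean at least
$$
n_0P_z-O(\eta^{3/2})\,nP_z\ge\eta nP_z/2 .
$$
Given the pilot, this difference has independent bounded increments with total variance $O(nP_z)$. By the maximal form of Bernstein's inequality, it falls to zero at some check with probability at most
$$
\exp(-c'\eta^2nP_z)\le\exp(-cc'\eta^{-2}\log K),
$$
for a constant $c'>0$. The sum over the $2K$ cells tends to zero.

*Power.* We may therefore ignore the checks. We have $\|\hat w-w\|_\infty=o_P(1)$ and $\|\hat\mu-\mu\|_{L^2}^2=O_P(K/n_0)=o_P(1)$. The synthetic law has density $1+o_P(1)$, uniformly, with respect to the true law.

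With probability tending to one, the scores are thus bounded by a constant and conditionally i.i.d. with mean $\Delta$. Their second-moment operator converges to $\Sigma$ in trace norm. Since $N/n\to1$, the Lindeberg theorem for finite-dimensional projections and the tightness argument of Lemma A.1 give
$$
S_N\rightsquigarrow\mathcal N(\delta,\Sigma),\qquad \mathcal N(0,\hat\Sigma)\rightsquigarrow\mathcal N(0,\Sigma),
$$
the latter in probability. The coupling (7) applies unchanged, so the power tends to $\mathbb P(\|\Gamma^*+\delta\|>c_\alpha)$. ∎
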